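# Generative Trees: the Price of Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative trees are trained against decision trees, and one of their stated advantages is that they can learn from tables with missing values. We determine how well this can be done. Suppose each entry of a table with $d$ columns is missing independently with probability $q\le 1/2$. For small $\varepsilon$, the number of rows needed to fool every $N$-leaf decision tree to within $\varepsilon$ is, up to one logarithmic factor,

$$
N^{\log_2\frac{2-q}{1-q}}\cdot\min\{d,N\}^{\log_2\frac{2}{2-q}}\cdot\varepsilon^{-2},
$$

provided $d\ge2\log_2N$. The lower bound holds for all generative models. The upper bound assumes nothing about the data distribution or the shape of the trees. Missing values therefore create a polynomial dependence on the dimension that complete data do not have. When the discriminator's tree is given, as in a copycat step, this dependence disappears, and an explicit estimator is optimal up to a constant. For $q>1/2$, no bound of the form $\mathrm{poly}(N)/\varepsilon^2$ is possible. As $\mu=1-q$ tends to $0$, the exponent of $N$ at constant accuracy is $\Theta(1/(\mu\log(1/\mu)))$.

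## 1 Introduction

Tree-based models remain strong on tabular data, and such data are often incomplete. Nock and Guillame-Bert (2022) introduced *generative trees* (GTs) and two ways of training them against a decision tree (DT), called adversarial and copycat. They count training from missing values among the benefits of GTs, and experiment with 5% to 50% of entries missing completely at random. Their generative forests (Nock and Guillame-Bert, 2024) support missing values too. The guarantees in both papers concern optimisation against a given measure and do not account for missing entries. We ask what the best possible guarantee is, and make three contributions.

**On adversarial training**, we find the minimax sample size for fooling all $N$-leaf DTs, for every $q\le1/2$ (Theorem 1). The exponents of both $N$ and $d$ are exact. The lower bound applies equally to forests and neural networks, and it transfers to imputation.

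**On copycat training**, we observe that the branching rule used for missing values in the original implementation is inconsistent. We give an unbiased replacement whose worst-case error on a given tree is optimal up to an absolute constant (Theorem 2). The error does not depend on the dimension, the depth, or how often a feature is tested.

**On heavy missingness**, we show that $q=1/2$ is the exact limit for such guarantees. We also find the order of the exponent of $N$ as $q\to1$ (Theorem 3).

The closest earlier work is on *lossy population recovery* (Dvir et al., 2012; Moitra and Saks, 2013; De et al., 2017). There, Polyanskiy et al. (2017) showed that the mass of one binary string can be estimated to within $\delta$ from $\delta^{-2\max\{1,q/(1-q)\}}$ rows, which is optimal up to logarithms. Their bound applies to one leaf of a tree.

For $q\le1/2$, using it leaf by leaf gives $O(N^2/\varepsilon^2)$ rows for a given tree and $\tilde O(N^2\min\{d,N\}/\varepsilon^2)$ for all trees. The complete-data lower bound is $\Omega(N/\varepsilon^2)$. We know of no better dimension-uniform bounds for general trees, and we close both gaps. As $q\to1$, we improve the leaf-by-leaf exponent by an unbounded factor.

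In statistics, Berrett (2024) characterises the optimal asymptotic variance for one functional at one distribution. Chérief-Abdellatif and Näf (2026) obtain density estimation rates under missingness in fixed dimension. Our question is instead how the worst case grows with $N$ and $d$.

All proofs of the theorems and lemmas are in the Appendix.

## 2 Basic definitions

The domain is $\mathcal X=[K]^d$, where $[K]=\{1,\dots,K\}$ and $K\ge2$. Real data follow an arbitrary distribution $P$ on $\mathcal X$. A *row* is a draw $x\sim P$ in which each entry is hidden independently with a known probability $q\in(0,1)$. The learner receives $m$ independent rows. Put

$$
\mu=1-q,\qquad r=\frac q\mu,\qquad \gamma=\log_2(1+r),\qquad \alpha=\log_2(2+r),\qquad \beta=1+\gamma-\alpha .
$$

Thus $\alpha$ and $\beta$ are the two exponents in the abstract, and $q\le 1/2$ means $r\le1$. The letters $c,C$ denote positive absolute constants, and $[\![\cdot]\!]$ is an indicator.

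## 3 Models

**Architectures.** A *tree* is binary, with a test $x_i\le t$ at each internal node. A feature may be tested many times along a path. Each node $\nu$ corresponds to a box $\prod_iI_{i,\nu}$.

A DT $h$ gives each leaf $\lambda$ a label $h_\lambda$, which we rescale to $[-1,1]$. A GT puts probabilities on the arcs and samples uniformly from the leaf it reaches. Any probability vector on the nonempty leaves defines a GT. In particular, every distribution on $\mathcal X$ is a GT.

**Box estimators.** Fix a box $\prod_iI_i$ and a vector $A\in[0,1]^d$, called a *guess*. Let $z_i=[\![x_i\in I_i]\!]$. Let $\xi_i=1$ if entry $i$ is missing, and $\xi_i=-r$ otherwise. Define

$$
\varphi=\prod_{i=1}^d\big(z_i+\xi_i(A_i-z_i)\big).
$$

A missing entry contributes $A_i$, so $\varphi$ can be computed from the row.

The $\xi_i$ are independent, with mean $0$ and variance $r$. Hence, given $x$, the mean of $\varphi$ is the indicator of the box, whatever the guess. Writing $\|\cdot\|_x$ for the $L^2$ norm given $x$, we have

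$$
W(x):=\|\varphi\|_x^2=\prod_i\omega(z_i,A_i),\qquad \omega(1,a)=1+r(1-a)^2,\quad \omega(0,a)=ra^2 .
$$

When a node $\nu$ carries a guess, we write $\varphi_\nu$ and $W_\nu$. The box $\mathcal X$ with the all-ones guess has $W=1$.

Each factor of $\varphi$ is an augmented inverse-probability weight (Robins et al., 1994). The guess $A=0$ gives plain inverse-probability weighting, and $A=1$ gives the unbiased estimator of Dvir et al. (2012). What is new here is the choice of guesses along a tree.

## 4 Loss functions involved

**Definition 1.** For a generator $G$ and a tree $T$, let

$$
\Delta_T(G,P)=\sum_{\lambda\text{ leaf of }T}|G(\lambda)-P(\lambda)|=\max_{h\text{ DT on }T}\big(\mathbb E_Gh-\mathbb E_Ph\big).
$$

Let $\Delta_N$ be the maximum of $\Delta_T$ over trees with at most $N$ leaves. The **minimax risk** is

$$
\mathcal R_N(m)=\inf\ \sup_P\ \mathbb E\,\Delta_N(G,P),
$$

where the infimum is over all learners that map $m$ rows to a distribution $G$.

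With a balanced prior, the best $N$-leaf discriminator has accuracy $1/2+\Delta_N/4$. By Cauchy–Schwarz, the $\chi^2$ on the leaves of $T$ is at least $\Delta_T^2$. This $\chi^2$ is the training loss of Nock and Guillame-Bert (2022), so our lower bounds also apply to that loss after squaring.

## 5 Training $G$ from incomplete data

### 5.1 Adversarial training of the generator

**Theorem 1.** *Let $q\le1/2$ and $n=\min\{d,N\}$. Then*

$$
\mathcal R_N(m)\le C\sqrt{\frac{N^\alpha n^\beta\log(dK)}{m}} .
$$

*If $N\ge4$, $d\ge2\log_2N$ and $m\ge N^\alpha n^\beta\ln(4N)$, then*

$$
\mathcal R_N(m)\ge c\sqrt{\frac{N^\alpha n^\beta}{m}} .
$$

For $\varepsilon\le c/\sqrt{\log N}$, the sample complexity is therefore $N^\alpha n^\beta/\varepsilon^2$ within a factor $O(\log(dK))$. At the rates used in the original experiments, the exponents are as follows.

| $q$ | 5% | 10% | 20% | 50% |
|---|---|---|---|---|
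| $\alpha$ | 1.037 | 1.078 | 1.170 | 1.585 |
| $\beta$ | 0.037 | 0.074 | 0.152 | 0.415 |
| $\gamma$ | 0.074 | 0.152 | 0.322 | 1 |

The hardest discriminators have three layers. A balanced top has about $N/n$ leaves. Below each of them, a chain of about $n$ tests selects a subpopulation. A final balanced subtree computes a parity on that subpopulation. The chain has exponentially many possible choices, while few rows are complete enough to reveal the parity. This causes the factor $n^\beta$.

For the upper bound, we cut each tree into pieces with $O(n)$ leaves. Each piece has a short description. The two lemmas of the next subsection control the error inside a piece and across pieces.

### 5.2 Copycat training of the generator

A copycat generator takes the discriminator's tree and must reproduce the masses of its leaves.

**Remark 1.** The implementation of Nock and Guillame-Bert (2022) sends a missing value left or right in proportion to the sizes of the two subdomains. Take the complete tree on $\{\pm1\}^k$, with $N=2^k$, and let $P$ be uniform on the strings with $\prod_ix_i=1$. Under this rule, the leaf masses converge to $(1+\mu^k\prod_ix_i)/N$. Hence $\Delta_T\to1-N^{-\gamma}$ as $m\to\infty$.

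**Theorem 2.** *Let $q\le1/2$ and fix a tree $T$ with at most $N$ leaves. The following hold for every $P$.*

1. *For each DT $h$ on $T$, there is an unbiased estimator of $\mathbb E_Ph$ with variance at most $N^\gamma/m$.*
2. *There are unbiased estimators of the leaf masses with*
$$\mathbb E\sum_\lambda|\hat P(\lambda)-P(\lambda)|\le\sqrt{N^\alpha/m}.$$
*They yield a GT on $T$ with $\mathbb E\,\Delta_T\le2\sqrt{N^\alpha/m}$.*

*Conversely, let $N\ge2$, $d\ge\log_2N$ and $m\ge N^\alpha\ln(4N)$. For some $h$ and $T$, all estimators have worst-case expected errors at least $c\sqrt{N^\gamma/m}$ and $c\sqrt{N^\alpha/m}$, respectively.*

The estimators are averages of box estimators whose guesses depend only on the tree. Once the guesses are computed, they take $O(mNd)$ operations. The guesses come from two lemmas, both for $q\le1/2$.

**Lemma 1.** *Consider a tree whose root carries any box and guess. Its leaves have labels in $[-1,1]$ and weights at least $1$. Let $s_\nu$ be the total weight below $\nu$. Guesses can be assigned to the other nodes so that $\Phi_\nu=\sum_{\lambda\text{ below }\nu}h_\lambda\varphi_\lambda$ satisfies*

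$$
\|\Phi_\nu\|_x^2\le s_\nu^\gamma\,W_\nu(x)\qquad\text{for all }\nu,x. \tag{1}
$$

*Moreover, suppose $\nu$ tests feature $i$. Name its children $0,1$ so that $s_0\ge s_1$, breaking ties by a fixed rule. Then*

$$
s_0^\gamma W_0\le s_\nu^\gamma W_\nu,\qquad W_1\le2\,[\![x_i\in I_{i,1}]\!]\,W_\nu . \tag{2}
$$

**Lemma 2.** *Let a node $\nu$ carry any guess, and let $L_0,L_1>0$. Its children can be given guesses such that, for every $P$,*

$$
\sqrt{L_0^\alpha\,\mathbb E_PW_0}+\sqrt{L_1^\alpha\,\mathbb E_PW_1}\le\sqrt{(L_0+L_1)^\alpha\,\mathbb E_PW_\nu}.
$$

### 5.3 When most entries are missing

**Theorem 3.** *Let $N\ge2$.*

1. *If $q>1/2$ and $d\ge N-1$, then*
$$\liminf_{m\to\infty}\ m\,\mathcal R_N(m)^2\ge\tfrac1{32}\big((4q\mu)^{-(N-1)}-1\big).$$
2. *Let $\mu$ be below an absolute constant, and put $\Lambda=1/(\mu\ln(1/\mu))$. For $\varepsilon\in(0,1]$,*
$$m\ge N^{C\Lambda}(2/\varepsilon)^{4/\mu}\log(dK)\quad\Longrightarrow\quad\mathcal R_N(m)\le\varepsilon .$$
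*If $d\ge N$ and $N$ is large enough in terms of $\mu$, then*
$$m\le N^{c\Lambda}\quad\Longrightarrow\quad\mathcal R_N(m)\ge1/4 .$$

Since $4q\mu<1$ for $q>1/2$, the coefficient of $\varepsilon^{-2}$ jumps from polynomial to exponential in $N$ at that point. Also, extrapolating Theorem 1 would predict an exponent of order $\log(1/\mu)$ for small $\mu$. The true exponent is exponentially larger.

## 6 Missing data imputation

Nock and Guillame-Bert (2022) score an imputer by a distance between the completed table and the true table, both viewed as distributions. Take $\Delta_N$ as that distance, and let $\mathcal I_N(m)$ be the minimax expected score. Then

$$
\mathcal R_N(m)-\delta\le\mathcal I_N(m)\le2\big(\mathcal R_N(m)+\delta\big),\qquad \delta=C\sqrt{N\log(dK)/m}.
$$

Indeed, by Hoeffding's inequality and a union bound over trees, the true table is within expected distance $\delta$ of $P$. A completed table is itself a generator, which gives the left inequality. For the right one, choose the completion closest to the learned generator, and note that the true table is one of the candidates.

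So Theorem 1 also gives the optimal imputation rate whenever $N^{\alpha-1}n^\beta\ge C\log(dK)$.

## 7 Discussion and Conclusion

With complete data, matching one tree and fooling all trees of the same size cost the same, up to a logarithm. Missing values separate the two tasks by the factor $\min\{d,N\}^\beta$, and no choice of generator removes it.

Several questions remain. The learner in Theorem 1 searches over all trees and is not computationally efficient. Its optimality is proved for $\varepsilon\lesssim1/\sqrt{\log N}$ and leaves a factor $\log(dK)$. Above $q=1/2$, we determine the order of the exponent as $q\to1$, but not its value at each $q$.

## References

- Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296.
- Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.
- Bogdanov, A., Ishai, Y., Viola, E., Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.
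- Chérief-Abdellatif, B.-E., Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.
- De, A., O'Donnell, R., Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.
- Dvir, Z., Rao, A., Wigderson, A., Yehudayoff, A. (2012). Restriction access. *ITCS*.
- Lugosi, G., Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* 19.
- Moitra, A., Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.
- Nisan, N., Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.
- Nock, R., Guillame-Bert, M. (2022). Generative trees: adversarial and copycat. arXiv:2201.11205.
- Nock, R., Guillame-Bert, M. (2024). Generative forests. *NeurIPS*; arXiv:2308.03648.
- Polyanskiy, Y., Suresh, A. T., Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.
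- Robins, J., Rotnitzky, A., Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.
- Wyner, A. (1975). The wire-tap channel. *Bell Syst. Tech. J.* 54.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

# Appendix

## I Appendix on proofs

Auxiliary lemmas are lettered. In I.1 and I.2, children inherit their parent's guess on every feature except the one tested.

### I.1 Proof of Lemma 1

**Lemma A.** *Let $u\in[1/2,1)$, $S_0=u^{\gamma/2}$ and $S_1=(1-u)^{\gamma/2}$. Some $a\in[0,1]$ satisfies*

$$
S_0^2\,\omega(1,a)\le1,\qquad S_1^2+r(aS_0+S_1)^2\le1 .
$$

*Proof.* Let $g(t)=\arccos(\cos^\gamma t)$ on $(0,\pi/2)$. With $y=\cos^{-2}t$, we have $g'(t)^2=\gamma^2(y-1)/(y^\gamma-1)$. This is nondecreasing because $\gamma\le1$. As $g'\ge0$, the function $g$ is convex.

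Write $u=\cos^2t$, $t_0=g(t)$ and $t_1=g(\pi/2-t)$, so that $S_j=\cos t_j$. Convexity gives

$$
\frac{\sqrt{1-S_0^2}+\sqrt{1-S_1^2}}{S_0+S_1}=\tan\frac{t_0+t_1}2\ge\tan g(\pi/4)=\sqrt r. \tag{3}
$$

Take $a=\max\{0,\,1-\sqrt{(1-S_0^2)/r}\,/S_0\}$. The first inequality is immediate. If $a=0$, the second follows from $(1+r)S_1^2\le2^\gamma2^{-\gamma}$. If $a>0$, then (3) gives $aS_0+S_1\le\sqrt{(1-S_1^2)/r}$, which is the second inequality. ∎

Let $\nu$ test feature $i$, with guess $A_i$ on that feature. Apply Lemma A with $u=s_0/s_\nu$. Give child $0$ the guess $\min\{A_i,a\}$ and child $1$ the guess $0$. Guesses never increase down the tree.

*Proof of (2).* If $x_i\in I_{i,0}$, use $\omega(1,\min\{A_i,a\})\le\omega(1,A_i)\,\omega(1,a)$ and Lemma A. Otherwise $W_0\le W_\nu$, since $\omega(0,\cdot)$ is increasing and at most $1$, while $\omega(1,\cdot)\ge1$. The bound on $W_1$ follows from $\omega(0,0)=0$ and $\omega(1,0)\le2$.

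*Proof of (1).* We use induction from the leaves, where the claim is clear. If $x_i\notin I_{i,1}$, then $W_1=0$, so $\Phi_1=0$ and (2) finishes the step.

Suppose $x_i\in I_{i,1}$. Every leaf below child $0$ has $z_i=0$, and every leaf below child $1$ has guess $0$ on feature $i$. Therefore

$$
\Phi_0=\xi_i\Psi_0,\qquad\Phi_1=(1-\xi_i)\Psi_1,
$$

where $\Psi_0,\Psi_1$ do not depend on $\xi_i$.

Put $U^2=s_\nu^\gamma W_\nu/\omega(1,A_i)\le s_\nu^\gamma W_\nu$. The induction hypothesis gives $\|\Psi_0\|_x\le aS_0U$ and $\|\Psi_1\|_x\le S_1U$. Hence

$$
\|\Phi_\nu\|_x^2=\|\Psi_1\|_x^2+r\|\Psi_0-\Psi_1\|_x^2\le\big(S_1^2+r(aS_0+S_1)^2\big)U^2\le U^2 .\qquad∎
$$

### I.2 Proof of Lemma 2

For $t\in[-1,1]$, put $a_0=(1+t)/2$, $a_1=(1-t)/2$ and $v_j=a_j+ra_0a_1$. Let $p=1/(2-\alpha)>1$.

**Lemma B.** $v_0^p+v_1^p\le1$.

*Proof.* By symmetry, assume $t\ge0$. Equality holds at $t=1$. It also holds at $t=0$, where $v_j=2^{\alpha-2}$.

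With $b=r/(2+r)$, we have

$$
\frac{v_0}{v_1}=\frac{(1+t)(1-bt)}{(1-t)(1+bt)},\qquad v_0'=\frac{1-rt}2,\qquad v_1'=-\frac{1+rt}2 .
$$

So on $(0,1)$, the derivative of $v_0^p+v_1^p$ has the sign of

$$
(p-1)\ln\frac{v_0}{v_1}-\ln\frac{1+rt}{1-rt}=2\sum_{k\text{ odd}}\big[(p-1)(1-b^k)-r^k\big]\frac{t^k}k .
$$

The brackets are nondecreasing in $k$, because $r\le1$. If all are negative, so is the series. Otherwise, let $k_0$ index the first nonnegative bracket; the series divided by $t^{k_0}$ is then nondecreasing. In both cases, the derivative can change sign only from negative to positive. The maximum is therefore at an endpoint. ∎

**Choosing $t$.** For $|t|<1$, define $Z=\sum_jL_j^{\alpha/2}\sqrt{v_j}$ and $c_j=Z\sqrt{v_j}/L_j^{\alpha/2}$. Hölder's inequality and Lemma B give

$$
c_0L_0^\alpha+c_1L_1^\alpha=Z^2\le(L_0+L_1)^\alpha. \tag{4}
$$

Let $M_j=1/c_j+r(1-a_j)^2(1/c_0+1/c_1)$. Then

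$$
a_0M_0+a_1M_1=\frac{v_0}{c_0}+\frac{v_1}{c_1}=1,\qquad M_0-M_1=\frac{1-rt}{c_0}-\frac{1+rt}{c_1}.
$$

The difference tends to $\mp\infty$ as $t\to\pm1$. Fix a $t$ at which it vanishes. Then $M_0=M_1=1$, and so $c_0,c_1\ge1$.

**Choosing the guesses.** Let $\nu$ test feature $i$, with guess $A$ on that feature. Give child $j$ the guess

$$
A^{(j)}=\max\Big\{0,\ 1-\sqrt{(1-A)^2+(1-a_j)^2}\Big\}.
$$

Directly from this formula,

$$
\omega(1,A^{(j)})\le\omega(1,A)\,\omega(1,a_j),\qquad A^{(j)}\le a_j. \tag{5}
$$

Put $\psi_j=2\arctan(1-a_j)\in(0,\pi/2)$. By Cauchy–Schwarz, the square root above is at least

$$
(1-A)\cos\psi_j+(1-a_j)\sin\psi_j=1-A\cos\psi_j .
$$

Thus $A^{(j)}\le A\cos\psi_j$. Subadditivity of $\arctan$ gives $\psi_0+\psi_1\ge\pi/2$, so

$$
(A^{(0)})^2+(A^{(1)})^2\le A^2. \tag{6}
$$

If $x_i\in I_{i,j}$, then (5) gives $W_0/c_0+W_1/c_1\le M_jW_\nu=W_\nu$. If $x_i\notin I_{i,\nu}$, the same bound follows from (6) and $c_j\ge1$. Take expectations, apply Cauchy–Schwarz, and use (4). ∎

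### I.3 Proof of the upper bounds in Theorems 1 and 2

Give the root the all-ones guess. Part 1 of Theorem 2 is Lemma 1 with unit weights.

For part 2, apply Lemma 2 at every node, with $L_j$ the number of leaves below child $j$. Induction gives $\sum_\lambda\sqrt{\mathbb E_PW_\lambda}\le N^{\alpha/2}$. Let $\hat P(\lambda)$ be the sample mean of $\varphi_\lambda$. An $\ell_1$ projection onto probability vectors on the nonempty leaves at most doubles the error.

We now prove the upper bound of Theorem 1. It suffices to consider DTs $h$ with labels $\pm1$.

**Step 1: cutting $h$ into pieces.** Starting at the root, process a node $\nu$ by the first rule that applies.

- *Terminal.* If $\nu$ has at most $4n$ leaves below it, its subtree is a piece.
- *Fork.* If both children have at least $n$ leaves, process both children.
- *Chain.* Otherwise, detach the child with fewer than $n$ leaves and move to the other child. Repeat until at least $n$ leaves have been detached, or until both children of the current node have at least $n$ leaves. The detached subtrees form one piece. Then process the node $\nu'$ that was reached.

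A chain detaches fewer than $2n$ leaves, so $\nu'$ has more than $2n$ leaves.

There are at most $3N/n$ pieces. This is clear if there is only one. Otherwise, at most $N/n$ pieces have $n$ or more leaves, and these include all terminals. Each remaining piece is a chain followed immediately by a fork or a terminal, and there are fewer forks than terminals.

**Step 2: estimating a piece.** Step 3 assigns a guess to every processed node $\nu$. To estimate a piece rooted at $\nu$, round this guess down to multiples of $1/d$. This multiplies $W_\nu$ by at most $(1+2/d)^d\le e^2$.

Apply Lemma 1 from the rounded guess, with unit weights on the leaves. For a chain, treat $\nu'$ as an extra leaf with label $0$ and weight $n$. Call the resulting estimator $\Phi$. The means of the estimators of all pieces add up to $\mathbb E_Ph$.

For a terminal, set $V=W_\nu$.

For a chain, suppose its $j$th node tests feature $i_j$ and detaches $n_j$ leaves. Put $y_j=\sqrt{n_j/n}$, so that $y_j<1$ and $\sum_jy_j^2<2$. Let $J(x)$ be the set of $j$ such that $x_{i_j}$ lies in the interval of the $j$th detached child. The features $i_j$ with $j\in J(x)$ are distinct. They are exactly those for which $x_i\in I_{i,\nu}\setminus I_{i,\nu'}$. Set

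$$
S(x)=\sum_{j\in J(x)}(y_j+1-r),\qquad V=W_\nu\min\{1,S\}.
$$

We claim that in both cases

$$
\|\Phi\|_x^2\le45\,n^\gamma V(x). \tag{7}
$$

For a terminal, this follows from (1). For a chain, (1) gives $\|\Phi\|_x^2\le3e^2n^\gamma W_\nu$.

For a second bound, note that the chain always follows the child of larger weight, and its weights lie in $[n,3n]$. By (2), the $j$th detached child has $W\le6e^2W_\nu[\![j\in J(x)]\!]$. Applying (1) to each detached subtree and summing gives

$$
\|\Phi\|_x\le\sqrt{6e^2n^\gamma W_\nu}\sum_{j\in J(x)}y_j^\gamma .
$$

Finally, $y^\gamma\le\gamma y+1-\gamma\le y+1-r$, because $r\le\gamma\le1$. The two bounds give $\|\Phi\|_x^2\le6e^2n^\gamma W_\nu\min\{1,S\}^2$, which implies (7).

**Step 3: summing over pieces.** Let $L$ be the number of pieces produced from a processed node $\nu$. We choose guesses, independently of $P$, so that

$$
\sum_{\text{pieces from }\nu}\sqrt{\mathbb E_PV}\le\sqrt{96\,L^\alpha\,\mathbb E_PW_\nu}. \tag{8}
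$$

The proof is by induction. Terminals are trivial. At a fork, use Lemma 2 with $L_0,L_1$ the two piece counts.

At a chain, put $\kappa=1/(2\sqrt L)$. Obtain the guess at $\nu'$ from the unrounded guess at $\nu$ by replacing $A_{i_j}$ with $\min\{A_{i_j},1-\kappa y_j\}$, for each $j$ in turn. Compare $W_{\nu'}$ with $W_\nu$ one feature at a time.

- If $x_i\notin I_{i,\nu}$, the factor does not increase.
- The features with $x_i\in I_{i,\nu'}$ together contribute a ratio of at most $\prod_j(1+\kappa^2y_j^2)\le e^{2\kappa^2}$.
- Each $j\in J(x)$ contributes a ratio of at most $r(1-\kappa y_j)^2\le e^{-(1-r)-\kappa y_j}$.

Let $\kappa'=\max\{\kappa,(1-r)/2\}\le1$. Then $(1-r)+\kappa y_j\ge\kappa'(y_j+1-r)$, so $W_{\nu'}\le e^{2\kappa^2-\kappa'S}W_\nu$. Since $e^{-u}\le1-u/2$ on $[0,1]$,

$$
e^{-2\kappa^2}W_{\nu'}+\frac{\kappa'}2V\le W_\nu .
$$

By induction and Cauchy–Schwarz, (8) follows once we check that

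$$
2/\kappa'+96\,e^{2\kappa^2}(L-1)^\alpha\le96L^\alpha .
$$

We have $e^{2\kappa^2}(1-1/L)^\alpha\le e^{-1/(2L)}\le1-1/(4L)$. So it suffices that $2/\kappa'\le24L^{\alpha-1}$. If $r\le5/6$, then $2/\kappa'\le24$. If $r>5/6$, then $\alpha>3/2$ and $2/\kappa'\le4\sqrt L$. This proves (8).

Combining (7), (8) and the piece count, every $h$ satisfies

$$
\sum_{\text{pieces of }h}\sqrt{\mathbb E\,\Phi^2}\le C\sqrt{N^\alpha n^{\gamma-\alpha}}. \tag{9}
$$

**Step 4: estimating all pieces at once.** Let $\mathcal F$ be the set of all estimators $\Phi$ that arise from any $h$. Each is determined by a labelled tree with at most $4n$ leaves, a root box, and a rounded guess.

If $n=N$, every tree is a single piece, so the box and guess are fixed. If $n=d$, they have at most $K^{2d}(d+1)^d$ possible values. In both cases $\log|\mathcal F|\le Cn\log(dK)$.

We use the median of means (see Lugosi and Mendelson, 2019). Let $k$ be the least odd integer with $k\ge\max\{3,\log_2|\mathcal F|\}$. The theorem is trivial if $m<k$. Otherwise, form $k$ blocks of $b=\lfloor m/k\rfloor$ rows, and let $\hat\Phi$ be the median of the block means.

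By Chebyshev's inequality and a union bound,

$$
\Pr\Big(\exists\,\Phi\in\mathcal F:\ |\hat\Phi-\mathbb E\Phi|>t\sqrt{\mathbb E\Phi^2/b}\Big)\le|\mathcal F|\,2^kt^{-k}\le(4/t)^k .
$$

Hence the largest error, measured in units of $\sqrt{\mathbb E\Phi^2/b}$, has expectation at most $6$.

Let $\hat h$ be the sum of $\hat\Phi$ over the pieces of $h$. By (9),

$$
\mathbb E\max_h|\hat h-\mathbb E_Ph|\le C\sqrt{N^\alpha n^{\beta}\log(dK)/m}.
$$

As in Yatracos (1985), output a distribution $G$ minimising $\max_h|\hat h-\mathbb E_Gh|$. Since $P$ is a candidate, $\Delta_N(G,P)\le2\max_h|\hat h-\mathbb E_Ph|$. ∎

### I.4 Proof of the lower bounds in Theorems 1 and 2

We use a hypercube of alternatives (Assouad, 1983).

**The family.** Fix integers $k\ge0$ and $j,s\ge1$. The features are binary and form three groups: $y\in\{\pm1\}^k$, $y'\in\{\pm1\}^j$, and the one-hot encoding of an index $t\in[s]$. Other features are constant.

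Write $\chi_S(y)=\prod_{i\in S}y_i$, and let $\chi(y')$ be the product of all entries of $y'$. Put

$$
M=s\,\mu^{-j}(1+1/\mu)^k,\qquad \rho_S^2=\frac{s}{16m\,\mu^{j+|S|}},\qquad \tau^2=\sum_{S\subseteq[k]}\rho_S^2=\frac M{16m}.
$$

Assume $m\ge M\ln(4s2^k)$. For signs $\sigma=(\sigma_{t,S})$, define

$$
\theta^\sigma_t(y)=\sum_S\sigma_{t,S}\,\rho_S\,\chi_S(y),\qquad P_\sigma(y,y',t)=\frac{1+\chi(y')\,\theta^\sigma_t(y)}{s\,2^{k+j}} .
$$

Let $\Gamma$ be the set of $\sigma$ with $|\theta^\sigma|\le1/2$ everywhere. Each $\sigma\in\Gamma$ defines a distribution. By Hoeffding's inequality, $\Gamma$ omits a fraction at most $2s2^ke^{-1/(8\tau^2)}\le1/8$ of all sign vectors.

**Neighbours are hard to distinguish.** Reveal $t$ in every row, which can only help the learner. For $\sigma\in\Gamma$, the law of a row has density at least $1/2$ relative to its law when $\theta=0$.

Suppose two elements of $\Gamma$ differ only at $(t,S)$. Their row densities differ by $\pm2\rho_S$ when the index is $t$ and all of $y'$ and $y_S$ are observed. They agree otherwise. So their $\chi^2$ divergence is at most

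$$
8\rho_S^2\,\mu^{j+|S|}/s=1/(2m).
$$

By Pinsker's inequality, the two laws of the whole sample are within total variation $1/2$.

**From signs to distance.** Draw $\sigma$ uniformly from $\Gamma$, draw the sample, and then draw $\sigma'$ from the posterior.

In each direction $(t,S)$, at least $3/4$ of the edges of the cube have both ends in $\Gamma$. On each such edge, any test has average error at least $1/4$. Hence $\Pr(\sigma'_{t,S}\ne\sigma_{t,S})\ge3/16$.

Let $Z=\theta^\sigma_t(y)-\theta^{\sigma'}_t(y)$, with $(t,y)$ uniform and independent of the rest. Parseval's identity gives $\mathbb EZ^2\ge\frac34\tau^2$. Both $\sigma$ and $\sigma'$ are uniform on $\Gamma$, so the fourth-moment bound for Rademacher sums gives $\mathbb EZ^4\le16\cdot\frac87\cdot3\tau^4$. By Hölder's inequality,

$$
\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac1{48}\sqrt{\frac Mm}. \tag{10}
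$$

For any learner, $(G,\sigma)$ and $(G,\sigma')$ have the same law. So for any pseudometric $\Delta$,

$$
\mathbb E\,\Delta(G,P_\sigma)\ge\tfrac12\,\mathbb E\,\Delta(P_\sigma,P_{\sigma'}). \tag{11}
$$

**Theorem 1.** Let $s=2^j$ be the largest power of two not exceeding $n/2$. Let $k$ be the largest integer with $2^{k+j+1}\le N$. Then $k+j+s\le d$, and $M=s^{1+\gamma}2^{k\alpha}$ lies between $N^\alpha n^\beta/16$ and $N^\alpha n^\beta$.

Given $\sigma$ and $\sigma'$, build a DT as follows.

1. Query all of $y$.
2. Split the indices $t$ according to the sign of $\theta^\sigma_t(y)-\theta^{\sigma'}_t(y)$, and keep the class with the larger absolute sum. Test in turn the one-hot feature of each index not kept. If it equals $1$, exit to a leaf labelled $0$.
3. Query all of $y'$, and output $\chi(y')$ times the sign of the kept class.

This DT has at most $2^k(s+2^j)\le N$ leaves. It shows that $\Delta_N(P_\sigma,P_{\sigma'})\ge\frac12\mathbb E_{t,y}|Z|$. Now apply (10) and (11).

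**Theorem 2.** Take $s=1$ and drop the one-hot feature.

For leaf masses, take $j=1$, $k=\lfloor\log_2N\rfloor-1$ and the complete tree. Then $\Delta_T(P_\sigma,P_{\sigma'})=\mathbb E_y|Z|$ and $N^\alpha/9\le M\le N^\alpha$.

For a single DT, take $k=0$, $j=\lfloor\log_2N\rfloor$ and $h=\chi(y')$. Then the two means differ by $|Z|$, and $N^\gamma/2\le M\le N^\gamma$.

In both cases, (10) and the triangle inequality behind (11) give the bound for arbitrary estimators. ∎

### I.5 Proof of Theorem 3

We use Le Cam's two-point bound. If the samples from $P$ and $P'$ are within total variation $1/2$, then $\mathcal R_N(m)\ge\Delta_N(P,P')/4$.

**Part 1.** Use $\ell=N-1$ features in $\{0,1\}$. The function $h=\prod_ix_i$ is a DT with $N$ leaves. Let $Q$ be the product of Bernoulli laws with parameter $p=1/(2q)<1$. Define

$$
f=\prod_{i=1}^\ell\Big(p+\frac{x_i-p}\mu\Big)-p^\ell,\qquad V=\Big(p^2+\frac{p(1-p)}\mu\Big)^\ell-p^{2\ell}=(4q\mu)^{-\ell}-p^{2\ell}.
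$$

Independence gives $\mathbb E_Qf=0$ and $\mathbb E_Q[fh]=V$. Conditioning $f$ on a row replaces the factor of each missing entry by $p$. Hence $\mathbb E_Q[f\mid\text{row}]$ has second moment $V$.

For large $m$, $P=(1+f/\sqrt{2mV})\,Q$ is a distribution. Its row law has $\chi^2$ divergence $1/(2m)$ from that of $Q$, while $\Delta_N(P,Q)\ge\sqrt{V/(2m)}$. Therefore $m\,\mathcal R_N(m)^2\ge V/32$.

**Part 2, lower bound.** We need two known facts.

*(a)* For some absolute $c_1>0$ and all large $\ell$, there are laws $Q_0,Q_1$ on $\{0,1\}^\ell$ that agree on every set of at most $c_1\sqrt\ell$ coordinates and satisfy $Q_1(\mathrm{OR}=1)-Q_0(\mathrm{OR}=1)\ge2/3$. This is the dual form of the approximate degree bound of Nisan and Szegedy (1994); see Bogdanov et al. (2016). Replacing them by mixtures of the two, we may assume $Q_b(\mathrm{OR}=b)=2/3$.

*(b)* For some absolute $c_2>0$ and all large $j$, there is a code $\mathcal C\subseteq\{0,1\}^j$ of size at most $e^{j/100}$ whose uniform law is uniform on every set of at most $c_2j$ coordinates. This is the Gilbert–Varshamov bound for linear codes, applied to the dual code.

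We combine these facts in the manner of wiretap coding (Wyner, 1975). Take $\ell=\lfloor(c_1/(6\mu))^2\rfloor$ and $j=\lfloor\ln N/\ln(\ell+1)\rfloor$. Draw a word $b\in\{0,1\}^j$, and then independent blocks from $Q_{b_1},\dots,Q_{b_j}$. Under $P_1$, the word is uniform on $\mathcal C$. Under $P_0$, it is uniform on $\{0,1\}^j$. This uses $\ell j\le N$ features.

A tree with $(\ell+1)^j\le N$ leaves computes the ORs of all blocks. Let it accept when the resulting word is within Hamming distance $0.4j$ of $\mathcal C$. Under $P_1$, it accepts with probability tending to $1$. Under $P_0$, the word of ORs is uniform, so it accepts with probability at most $e^{j/100}e^{-j/50}$. Thus $\Delta_N(P_0,P_1)\ge1$ for large $N$.

Call a block *exposed* if more than $t=c_1\sqrt\ell$ of its entries are observed. Since $t\ge6\mu\ell$, Chernoff's bound shows that this has probability at most $2^{-t}$. Also $t\ge c/\mu$.

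Given the pattern of missing entries, (a) and (b) show that the two row laws coincide unless more than $c_2j$ blocks are exposed. For small $\mu$, that event has probability at most $2^{j-c_2jt}\le N^{-c\Lambda}$. Apply a union bound over the rows and then the two-point bound, decreasing $c$ if necessary.

**Part 2, upper bound.** The three-lines step below follows Polyanskiy et al. (2017), who build on Moitra and Saks (2013). The new step is to apply it to a whole tree, through the growth bound (12).

Fix a DT $h$ with labels $\pm1$. Call a node *lopsided* if one child, its *small* child, has at most a fraction $\sqrt\mu$ of its leaves. Any path enters at most $k=\lfloor2\ln N/\ln(1/\mu)\rfloor$ small children. It contains at most $\mu^{-1/2}\ln N$ internal nodes that are not lopsided.

For a leaf $\lambda$, let $E_\lambda$ be the set of features tested at those two kinds of steps on its path. Then $|E_\lambda|\le D:=k+\mu^{-1/2}\ln N$. With $o_\lambda(x)=|\{i:x_i\notin I_{i,\lambda}\}|$, define the polynomial

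$$
F_x(w)=\sum_\lambda h_\lambda\,[\![x_i\in I_{i,\lambda}\ \ \forall i\in E_\lambda]\!]\;w^{o_\lambda(x)} .
$$

Clearly $F_x(0)=h(x)$. We claim that

$$
|F_x(w)|\le(1-|w|)^{-k}\qquad\text{for complex }|w|<1. \tag{12}
$$

To see this, walk down from the root. At a node that is not lopsided, follow the test. At a lopsided node testing feature $i$, enter the small child with probability $1-|w|$ if its interval contains $x_i$. In all other cases, enter the large child.

A leaf whose indicator in $F_x$ equals $1$ is reached with probability at least $|w|^{o_\lambda(x)}(1-|w|)^k$. Indeed, the factor $|w|$ is paid exactly once per violated feature, at its first violation. Summing over leaves proves (12).

From a row, compute the polynomial

$$
g_h(\zeta)=\sum_\lambda h_\lambda\prod_{i\in E_\lambda}\frac{[\![i\text{ observed},\ x_i\in I_{i,\lambda}]\!]}{\mu}\;\zeta^{\,|\{i\notin E_\lambda\,:\ i\text{ observed},\ x_i\notin I_{i,\lambda}\}|}.
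$$

Given $x$, its mean is $F_x(q+\mu\zeta)$. It has at most $N$ coefficients, each bounded by $N\mu^{-D}$.

Let $\eta$ be the largest deviation between the sample mean and the true mean of a coefficient, over all $h$. Hoeffding's inequality gives

$$
\mathbb E\eta\le CN\mu^{-D}\sqrt{N\log(dK)/m}.
$$

Output a distribution $G$ whose expected coefficients are closest to the sample means in maximum norm. For each $h$, the polynomial $F=\mathbb E_GF_x-\mathbb E_PF_x$ then satisfies $|F|\le2N\eta$ on the circle $|w-q|=\mu$.

Put $H=(1-w)^{2k}F(w)$, viewed as a function of $u=(1+w)/(1-w)$. Note that $\operatorname{Re}u=(1-|w|^2)/|1-w|^2$.

- If $\operatorname{Re}u\ge1/2$, then $|1-w|^2\le4(1-|w|)$. So (12) gives $|H|\le2\cdot4^k$.
- The line $\operatorname{Re}u=r$ maps into the circle $|w-q|=\mu$, where $|1-w|\le1$. There $|H|\le2N\eta$.

Hadamard's three-lines theorem at $u=1$, which corresponds to $w=0$, gives

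$$
|\mathbb E_Gh-\mathbb E_Ph|\le2\cdot4^k\,(2N\eta)^{1/(2r-1)}\qquad\text{for every }h .
$$

By Jensen's inequality, $\mathbb E\,\Delta_N(G,P)\le\varepsilon$ as soon as

$$
m\ge CN^5\mu^{-2D}\,(2\cdot4^k/\varepsilon)^{4r}\log(dK).
$$

Finally, $\mu^{-2D}\le N^{4+2\mu^{-1/2}\ln(1/\mu)}$ and $4^{4rk}\le N^{12\Lambda}$. All these exponents are $O(\Lambda)$, and $r\le1/\mu$, which completes the proof. ∎
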